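# A SHORT CONVERGENCE PROOF FOR PERSONALIZED FEDERATED LEARNING BASED ON TARGET INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method `pFedGT` treats Personalized Federated Learning (PFL) as a game. Its main guarantee is that the game has a unique Nash equilibrium, which inexact updates by randomly selected users approach at a linear rate. This paper derives the guarantee from one observation: a gradient step of a suitable length is a scaled average of the messages that the users already exchange. The triangle inequality then replaces the analysis of best responses and resolvents. We recover the original rate with a weaker condition on the regularization and an error term that is no larger. We also show that the original bound can fail if the selection probabilities vary across rounds, and that a factor $m/(m-1)$ restores it, where $m$ is the number of users.

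## 1 INTRODUCTION

Federated Learning (FL) trains a model on data that stay with their owners (McMahan et al., 2017). When these data are heterogeneous, one model may serve many users poorly, and PFL trains one model per user instead. In `pFedGT` (Anonymous, n.d.), each user minimizes a mixture of its own loss and a quadratic surrogate of the global loss. The surrogate depends on the other users' models, so the natural solution is a Nash equilibrium.

The original analysis studies the best-response map, which is defined only implicitly. It establishes strong convexity of the local problems, writes their solutions through resolvents, and bounds the remaining factor by a coercivity inequality for auxiliary convex functions. Inexact updates are then compared with exact ones, and partial participation is handled with random matrices.

In this paper, we work with an explicit gradient step and never form a best response. A single Lipschitz estimate for this step both produces the equilibrium and bounds the distance from any inexact update to it.

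**Contributions**:

- We give short, self-contained proofs of the main convergence theorem of (Anonymous, n.d.) and of the equilibrium theorem on which it rests. Beyond elementary convexity, the only result invoked is Banach's fixed-point theorem.
- The proofs need only $\rho>L$, where $\rho$ is the regularization weight and $L$ the smoothness constant. This threshold is sharp.
- As a separate supplement, we treat selection probabilities that depend on the round or on the history.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Personalization has been achieved by mixing local and global models (Deng et al., 2020) and by penalizing the distance between them (T Dinh et al., 2020). (Yoon et al., 2025) study federated clients as players of a general game. The game considered here, its messages, and the original forms of Theorems 1 and 2 are due to (Anonymous, n.d.), whose proof is the only earlier one we know.

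### 2.2 Contraction arguments in games and randomized iterations

Diagonal dominance is a classical route to uniqueness of equilibria (Gabay & Moulin, 1980). Maximum-norm contraction of gradient steps, and monotone comparison for asynchronous iterations, are treated in (Bertsekas & Tsitsiklis, 1989). We borrow both ideas. (Facchinei & Pang, 2009) bound proximal best responses player by player, and (Lei et al., 2017) analyze inexact and randomized versions for twice differentiable costs on compact sets. Weighting each block by its inverse selection probability is also standard (Iutzeler et al., 2013; Combettes & Pesquet, 2017). The original proof uses these weights, and we retain them.

The linear rates of (Lei et al., 2017) and (Combettes & Pesquet, 2017) take a contraction property as a hypothesis. Our simplification concerns how that property is obtained for `pFedGT`, and how inexactness is absorbed in the same step.

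## 3 ALGORITHM

### 3.1 Problem formulation

There are $m\ge2$ users with differentiable, possibly nonconvex losses $f_i:\mathbb R^d\to\mathbb R$. Let $w=(w_1,\dots,w_m)$, and let $w_{-i}$ omit the $i$-th model. Given $\gamma_i\in(0,1)$, $\mu\ge0$ and $\rho>0$, user $i$ minimizes over $w_i$ the cost

$$
G_i(w_i;w_{-i})=\gamma_if_i(w_i)+\frac{1-\gamma_i}{m}\sum_{j=1}^m\Big(f_j(w_j)+\nabla f_j(w_j)^\top(w_i-w_j)+\frac\mu2\|w_i-w_j\|^2\Big)+\frac\rho2\|w_i\|^2. \tag{1}
$$

A point $w^\star$ is a *Nash equilibrium* if $w_i^\star$ minimizes $G_i(\cdot\,;w^\star_{-i})$ for every $i$.

### 3.2 The pFedGT iteration

Define

$$
c_j(u):=\nabla f_j(u)-\mu u,\qquad \beta_i:=\frac{(1-\gamma_i)(m-1)}{m}\in(0,1),\qquad \operatorname*{avg}_{j\ne i}:=\frac1{m-1}\sum_{j\ne i}.
$$

The vector $c_j(w_j)$ is the message of user $j$. Differentiating (1), as in Appendix A, gives

$$
\nabla_{w_i}G_i(w_i;w_{-i})=(\rho+\mu)w_i+(1-\beta_i)c_i(w_i)+\beta_i\operatorname*{avg}_{j\ne i}c_j(w_j). \tag{2}
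$$

The iteration starts from a given $w^0$. In round $t$, each user in a random set $S^t$ approximately minimizes $G_i(\cdot\,;w^t_{-i})$ to obtain $w_i^{t+1}$. Every other user keeps $w_i^{t+1}=w_i^t$. The aggregation step $\lambda=|S^t|/m$ in the original theorem makes the server track the mean message, so that users can evaluate (2). It plays no further role.

## 4 ANALYSIS

We use the two assumptions of (Anonymous, n.d.).

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2.** For all $t$ and $i\in S^t$, we have $\|\nabla_{w_i}G_i(w_i^{t+1};w_{-i}^t)\|^2\le\varepsilon_i$.

For $\rho>L$, set

$$
s_i:=\rho-L+\beta_i(L+\mu),\qquad a_1:=\max_i\frac{\beta_i(L+\mu)}{s_i}\in(0,1).
$$

Let $\mathcal F_t$ denote the history before $S^t$ is drawn. Selections of different users need not be independent.

**Theorem 1.** If Assumption 1 holds and $\rho>L$, the game has exactly one Nash equilibrium $w^\star$.

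**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $\rho>L$, and that $\mathbb P(i\in S^t\mid\mathcal F_t)=p_i\ge p_{\min}>0$ for constants $p_i$. Take any $\xi\ge a_1/(1-a_1)$ and put $a:=1-p_{\min}\big(1-(1+\xi^{-1})a_1^2\big)$. Then $a\in(0,1)$ and, for all $t\ge0$,

$$
\mathbb E\|w^t-w^\star\|^2\le\frac{a^t}{p_{\min}}\|w^0-w^\star\|^2+\frac{1-a^t}{1-a}\sum_{i=1}^m\frac{(1+\xi)\varepsilon_i}{s_i^2}. \tag{3}
$$

**Theorem 3.** If the sampling hypothesis of Theorem 2 is weakened to $\mathbb P(i\in S^t\mid\mathcal F_t)\ge p_{\min}$, then (3) holds with its right-hand side multiplied by $m/(m-1)$.

Appendix B contains the proofs. Theorem 3 is not used for the other two.

**Remark 1.** Theorems 1 and 2 contain the original results. Multiplying the numerator and denominator of $a_1$ by $m$ gives

$$
a_1=\max_i\frac{(1-\gamma_i)(m-1)(\mu+L)}{(1-\gamma_i)(m-1)\mu-(\gamma_i(m-1)+1)L+m\rho},
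$$

so $a_1$, $a$ and the range of $\xi$ are unchanged. The original statements additionally require $\rho>L_{F_i}:=(1-\beta_i)L+\beta_i\mu$ for all $i$, and have $\rho-L_{F_i}$ in place of $s_i$ in (3). Since $s_i=\rho-L_{F_i}+2\beta_i\mu$, our bound implies theirs. Fixed probabilities $p_i$ are the sampling model of the original proof (its Appendix B.2). The original statement mentions only the lower bound $p_{\min}$, but Sec. 5 shows that it is false if read as allowing the probabilities to vary.

## 5 EXAMPLES

Take $m=2$, $d=1$, $f_1(u)=f_2(u)=-u^2/2$, $L=\mu=1$ and $\gamma_1=\gamma_2=1/2$. Then $L_{F_i}=1$, and (2) becomes $\nabla_{w_i}G_i=(\rho-\frac12)w_i-\frac12w_j$, where $j\ne i$.

**The threshold is sharp.** For $\rho=L=1$, every point with $w_1=w_2$ is an equilibrium.

**Varying probabilities.** Let $\rho=1.005$ and $\varepsilon_i=0$. Then $w^\star=0$, $a_1=1/1.01$, and a selected user sets $w_i^{t+1}=a_1w_j^t$. Start from $w^0=(1,0)$. In round 0, select user 2 surely and user 1 with probability $3/4$. In round 1, select user 1 surely and, independently, user 2 with probability $3/4$. At $t=2$, the iterate is $(a_1^2,0)$ with probability $9/16$ and $(a_1^2,a_1)$ otherwise. Its mean squared error is

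$$
a_1^4+\tfrac7{16}a_1^2>1.38.
$$

With $p_{\min}=3/4$, both (3) and the original bound would give $\frac43a^2<\frac43$. Theorem 3 therefore needs a factor larger than one.

## 6 CONCLUSION

One explicit contraction yields both the equilibrium of `pFedGT` and its linear convergence, up to the error caused by inexact local work. The argument covers all $\rho>L$, and this range cannot be enlarged under smoothness alone.

## REFERENCES

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript under double-blind review, n.d.

Dimitri P. Bertsekas and John N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

Patrick L. Combettes and Jean-Christophe Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: Mean-square and linear convergence. *arXiv:1704.08083*, 2017.

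Yuyang Deng, Mohammad Mahdi Kamani, and Mehrdad Mahdavi. Adaptive personalized federated learning. *arXiv:2003.13461*, 2020.

Francisco Facchinei and Jong-Shi Pang. Nash equilibria: The variational approach. In *Convex Optimization in Signal Processing and Communications*. Cambridge University Press, 2009.

Daniel Gabay and Hervé Moulin. On the uniqueness and stability of Nash-equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*. North-Holland, 1980.

Franck Iutzeler, Pascal Bianchi, Philippe Ciblat, and Walid Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. In *CDC*, 2013.

Jinlong Lei, Uday V. Shanbhag, Jong-Shi Pang, and Suvrajeet Sen. On synchronous, asynchronous, and randomized best-response schemes for computing equilibria in stochastic Nash games. *arXiv:1704.04578*, 2017.

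Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Canh T Dinh, Nguyen Tran, and Tuan Dung Nguyen. Personalized federated learning with Moreau envelopes. In *NeurIPS*, 2020.

TaeHo Yoon, Sayantan Choudhury, and Nicolas Loizou. Multiplayer federated learning: Reaching equilibrium with less communication. *arXiv:2501.08263*, 2025.

# APPENDIX

Part A verifies the gradient formula, and Part B proves the theorems.

## A DERIVATION OF LOCAL GRADIENTS (EQUATION (2))

The summand $j=i$ in (1) equals $f_i(w_i)$, and $\gamma_i+(1-\gamma_i)/m=1-\beta_i$. Hence

$$
\nabla_{w_i}G_i=(1-\beta_i)\nabla f_i(w_i)+\beta_i\operatorname*{avg}_{j\ne i}\big(c_j(w_j)+\mu w_i\big)+\rho w_i.
$$

Substituting $\nabla f_i(w_i)=c_i(w_i)+\mu w_i$ gives (2).

## B COMPLETE PROOF OF THE RESULTS

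Let $T=(T_1,\dots,T_m)$ be the gradient step of length $1/(\rho+\mu)$. By (2),

$$
T_i(w):=w_i-\frac{\nabla_{w_i}G_i(w_i;w_{-i})}{\rho+\mu}=-\frac{(1-\beta_i)c_i(w_i)+\beta_i\operatorname*{avg}_{j\ne i}c_j(w_j)}{\rho+\mu}.
$$

Each $c_j$ is $(L+\mu)$-Lipschitz by the triangle inequality. Therefore, for all $w$ and $v$,

$$
\boxed{\ \|T_i(w)-T_i(v)\|\le\frac{L+\mu}{\rho+\mu}\Big((1-\beta_i)\|w_i-v_i\|+\beta_i\operatorname*{avg}_{j\ne i}\|w_j-v_j\|\Big).\ } \tag{4}
$$

### B.1 Proof of Theorem 1

Since $\rho>L$, (4) makes $T$ a contraction in the norm $\max_i\|w_i\|$. By Banach's theorem, it has a unique fixed point $w^\star$. This is the only point at which all the gradients $\nabla_{w_i}G_i$ vanish.

By (4), $T_i$ is also 1-Lipschitz in $w_i$, so $\nabla_{w_i}G_i=(\rho+\mu)(w_i-T_i)$ is monotone in $w_i$ by the Cauchy–Schwarz inequality. Thus $G_i$ is convex in $w_i$, and the Nash equilibria are exactly the points at which these gradients vanish. ■

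### B.2 Proof of Theorem 2

Put $e_i^t:=\|w_i^t-w_i^\star\|$ and $x_i^t:=(e_i^t)^2$, and abbreviate

$$
\kappa:=(1+\xi^{-1})a_1^2,\qquad \delta_i:=(1+\xi)\varepsilon_i/s_i^2,\qquad \Delta:=\sum_i\delta_i.
$$

The condition on $\xi$ gives $0<\kappa\le a_1<1$, so $a=1-p_{\min}(1-\kappa)\in(0,1)$.

Let $i\in S^t$. By Assumption 2, $w_i^{t+1}$ is within $\sqrt{\varepsilon_i}/(\rho+\mu)$ of $T_i(w_i^{t+1};w_{-i}^t)$. As $w_i^\star=T_i(w^\star)$, (4) yields

$$
(\rho+\mu)e_i^{t+1}\le(L+\mu)\Big((1-\beta_i)e_i^{t+1}+\beta_i\operatorname*{avg}_{j\ne i}e_j^t\Big)+\sqrt{\varepsilon_i}.
$$

Collecting $e_i^{t+1}$ on the left gives it the coefficient $s_i$, so $e_i^{t+1}\le a_1\operatorname*{avg}_{j\ne i}e_j^t+\sqrt{\varepsilon_i}/s_i$. Square this, using $(A+B)^2\le(1+\xi^{-1})A^2+(1+\xi)B^2$ and convexity of the square:

$$
x_i^{t+1}\le\kappa\operatorname*{avg}_{j\ne i}x_j^t+\delta_i\quad(i\in S^t),\qquad x_i^{t+1}=x_i^t\quad(i\notin S^t). \tag{5}
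$$

In particular, each $x_i^t$ is bounded. Given $\mathcal F_t$, the first case has probability $p_i$, so

$$
\frac{\mathbb Ex_i^{t+1}}{p_i}\le\frac{\mathbb Ex_i^t}{p_i}-\mathbb Ex_i^t+\kappa\operatorname*{avg}_{j\ne i}\mathbb Ex_j^t+\delta_i.
$$

Let $U^t:=\sum_i\mathbb Ex_i^t$ and $V^t:=\sum_i\mathbb Ex_i^t/p_i$, so that $p_{\min}V^t\le U^t\le V^t$. Summing over $i$ and using $\sum_i\operatorname*{avg}_{j\ne i}x_j=\sum_jx_j$ gives

$$
V^{t+1}\le V^t-(1-\kappa)U^t+\Delta\le aV^t+\Delta.
$$

Hence $U^t\le V^t\le a^tU^0/p_{\min}+\frac{1-a^t}{1-a}\Delta$, which is (3). ■

**Discussions.** The proof of the main theorem is now complete. It shares with the original the use of Banach's theorem, the two inequalities for squaring, and the weights $1/p_i$. Table 1 lists the steps that have been removed.

Table 1: Comparison of the proofs. Numbers in the middle column refer to (Anonymous, n.d.).

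| Step | Original proof | This proof |
|---|---|---|
| Defining the map | Best responses, via a strong convexity modulus (Proposition 1, Lemma 2) | An explicit formula |
| Bounding the messages | Auxiliary convex functions and coercivity (Proposition 3, (11)) | Triangle inequality |
| Contraction | A second convexification and resolvents (Proposition 2, (10)) | Read off from (4) |
| Inexact updates | Separate comparison with exact minimizers | The same estimate (4) |
| Partial participation | Quadratic expansion with random matrices | A sum of scalar inequalities |

### B.3 Proof of Theorem 3

Relation (5) holds for any selection rule. Write $p:=p_{\min}$ and $M:=m/(m-1)$. We bound $x^t$ by $r^t+y^t$, where $r^t$ records the initial and local errors, and $y^t$ is built so that selecting a user can only help.

Let $r_i^t:=x_i^0$ if user $i$ was never selected before round $t$, and $r_i^t:=\delta_i$ otherwise. The sum $R^t:=\sum_ir_i^t$ satisfies

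$$
R^0=U^0,\qquad \mathbb ER^t\le(1-p)^tU^0+\Delta. \tag{6}
$$

Starting from $y^0=0$, define

$$
z_i^t:=\begin{cases}\kappa\operatorname*{avg}_{j\ne i}y_j^t,&i\in S^t,\\ y_i^t,&i\notin S^t,\end{cases}\qquad y_i^{t+1}:=z_i^t+\frac{\kappa R^t}{m-1}.
$$

Since $\operatorname*{avg}_{j\ne i}r_j^t\le R^t/(m-1)$, induction using (5) gives $x^t\le r^t+y^t$ coordinatewise. We also claim that

$$
\kappa\operatorname*{avg}_{j\ne i}y_j^t\le y_i^t\quad\text{for all }i. \tag{7}
$$

This is clear for $t=0$. If it holds at $t$, then $z^t\le y^t$, and so $\kappa\operatorname*{avg}_{j\ne i}z_j^t\le\kappa\operatorname*{avg}_{j\ne i}y_j^t\le z_i^t$. Adding the same nonnegative number to all coordinates preserves this inequality because $\kappa<1$. This proves (7) at $t+1$.

Let $Y^t:=\sum_iy_i^t$. Selecting user $i$ lowers coordinate $i$ by $y_i^t-\kappa\operatorname*{avg}_{j\ne i}y_j^t$. These amounts are $\mathcal F_t$-measurable, are nonnegative by (7), and sum to $(1-\kappa)Y^t$. Each is realized with conditional probability at least $p$. Therefore

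$$
\mathbb EY^{t+1}\le a\,\mathbb EY^t+M\kappa\,\mathbb ER^t.
$$

Unroll this recursion using (6), $a-(1-p)=p\kappa$ and $\kappa\le a$. For $t\ge1$,

$$
\mathbb EY^t\le M\kappa\sum_{k=0}^{t-1}a^{t-1-k}\,\mathbb ER^k\le M\Big(\frac{a^t-(1-p)^t}{p}U^0+\Delta\sum_{k=1}^{t-1}a^k\Big).
$$

Adding (6), and using $M\ge1\ge p$, we conclude that

$$
U^t\le\mathbb EY^t+\mathbb ER^t\le M\Big(\frac{a^t}{p}U^0+\frac{1-a^t}{1-a}\Delta\Big).
$$

The case $t=0$ is immediate. ■
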